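# Gradient Flow Learns Through Well-Conditioned Narrow Layers Once Their Width Exceeds the Intrinsic Dimension of Generic Data

Claude

*Autonomous unpublished manuscript*

#### Abstract

When only the last hidden layer of a network is wide, the narrow layers below it can move far during training, and arguments based on the initial Gram matrix do not apply. We prove global guarantees for gradient flow in this regime. The narrow layers have leaky ReLU activations, non-increasing constant widths, and weights kept in a compact set of full-rank matrices, such as those with orthonormal rows. The last hidden layer is a ReLU layer of polynomial width. The inputs are made generic by an arbitrarily small random deformation. For regular distributions of intrinsic dimension $m$, narrow width $k>m$ suffices to learn every Lipschitz target with early stopping, from every initialization of the narrow layers. The exponent of the rate does not depend on the ambient dimension. Width $k\le m$ does not suffice in general, for any training method. For arbitrary bounded labels on $n$ separated inputs, the mean training loss falls in polynomial time to within any given tolerance of $p/(kn)$ or below, where $p$ is the number of narrow parameters.

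**Keywords:** partial over-parameterization, gradient flow, convergence, intrinsic dimension, neural networks.

## I. Introduction

Most convergence proofs for neural networks make every hidden layer wide, so that the Gram matrix of the gradients stays close to its initial value [2]–[4]. Kong [1] asked whether a two-hidden-layer network can be trained when only its second layer is wide and its first layer has constant width.

The positive answer stated in [1, Theorem 3] does not hold at constant width. Take one sample with label $1$. With probability $2^{-h_1}$, all $h_1$ ReLU neurons of the first layer are inactive on it. The loss then never changes, however wide the second layer is, although the eigenvalue $\lambda_0$ of [1] is a positive constant.

A second difficulty remains with activations that cannot die. The gradient of a narrow layer does not vanish as the next layer grows, so its features keep moving [5]. They may bring inputs with different labels to the same point, after which no later layer can tell those inputs apart.

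In this work we do not track the narrow layers. We show that they have too few parameters to do much harm anywhere in their parameter space. Merging a given input with some other point of a generic $m$-dimensional set in $\mathbb R^k$ imposes $k-m$ conditions. Hence $p$ parameters can arrange only about $p/(k-m)$ independent mergers. We combine a quantitative form of this count with an optimization lemma in which the comparison point may change arbitrarily over time.

We make two contributions. Both concern gradient flow with well-conditioned leaky ReLU narrow layers and slightly deformed inputs.

First, we find the narrow width needed for learning. On regular $m$-dimensional data, any $k>m$ gives vanishing test error at a polynomial rate (Theorem 2), while $k\le m$ can fail for all weights (Theorem 3). For $m\ge2$ and a $C^1$-small deformation, our exponent tends to the minimax exponent as $k$ grows.

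Second, we bound the training loss for arbitrary labels (Theorem 4). With two hidden layers, orthonormal first-layer rows and input dimension $d$, the mean loss falls to at most $(d-1)/n$ plus any given tolerance in polynomial time. This holds even with a single first-layer neuron. We do not prove exact interpolation.

## II. Related Works

**Networks with one wide layer.** Nguyen and Mondelli [6] treat a wide first layer followed by narrow ones. Nguyen [7] allows constant widths below a wide last hidden layer, with an initialization scaled so that the hidden features stay near their initial values. Kawaguchi and Sun [8] let the features move in a first phase, and obtain convergence from a second phase that freezes them or is assumed to preserve the rank of the kernel. Wang [9] proves approximate stationarity for general architectures. Littwin et al. [5] derive the infinite-width dynamics with a finite bottleneck and show that the bottleneck learns features.

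To our knowledge, no earlier work proves consistency for arbitrary Lipschitz targets when constant-width layers below a wide layer are trained throughout.

**Regression rates.** Early-stopped wide shallow networks are analyzed in [10]. Rates governed by the intrinsic dimension are known for empirical risk minimizers [11] and for gradient descent with pruning [12]. Our linearization is standard [2]. The link between ReLU kernels and Sobolev spaces is in [16], and the whitening argument of Lemma 9 comes from kernel regression [17].

**Embedding theorems.** Barański, Gutman and Śpiewak [13], [14] show that *almost every* projection to a dimension above that of a measure is injective on a set of full measure. A trained layer depends on the data and may be one of the exceptions, so we need a statement about *every* projection. We combine their Fubini argument with the use of high moments and local nondeterminism, which is familiar from uniform dimension theorems for random fields [15].

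## III. Preliminaries

### A. Notations

Let $\sigma$ be the ReLU, and let $\psi$ be a leaky ReLU with a fixed slope in $(0,1]$. There are $\ell\ge1$ narrow layers, of widths $d\ge k_1\ge\dots\ge k_\ell=k$, with weights $\theta=(A_1,\dots,A_\ell)$. They are followed by one layer of width $h$. Writing $\tilde z=(z,1)$, the network is

$$
z_\theta(x)=\psi(A_\ell\cdots\psi(A_1x)),\qquad
g_B(z)=\frac1{\sqrt h}\sum_{l=1}^h w_l\,\sigma(B_l\cdot\tilde z),\qquad f=g_B\circ z_\theta. \tag{1}
$$

The case $\ell=1$ is the architecture of [1], with a leaky first layer and with biases in the second. The signs $w_l$ are uniform and are not trained. The rows $B_l(0)$ are standard Gaussian, and all these variables are independent. We put

$$
\Delta=B-B(0),\qquad L=\frac1{2n}\sum_{i=1}^n(f(x_i)-y_i)^2 .
$$

Norms of weights are Euclidean. The tangent features and the linearized wide layer are

$$
\Phi(z)=h^{-1/2}\big(w_l\,1\{B_l(0)\cdot\tilde z>0\}\,\tilde z\big)_{l\le h},\qquad
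\hat g_\Delta=g_0+\langle\Delta,\Phi\rangle,
$$

where $g_0=g_{B(0)}$. We write $\hat L(\theta,\Delta)$ for the loss of $\hat g_\Delta\circ z_\theta$. A *generalized gradient* of $g_B(z)$ is any vector $\Psi=h^{-1/2}(w_l\tau_l\tilde z)_l$ with $\tau_l\in\partial\sigma(B_l\cdot\tilde z)$.

Constants $C,c>0$ may depend on everything that a theorem holds fixed, including $d$, the narrow architecture, the size of the deformation and the failure probability $\delta$. They never depend on $n$, $h$, $\theta$, or the scales $r,\epsilon,\gamma$ used below.

### B. Problem Definition

Let $\Theta$ be the set of allowed narrow weights. A *training path* is a locally absolutely continuous curve $(\theta(t),B(t))$, with $\theta(t)\in\Theta$, such that for almost every $t$

$$
\dot B=-\frac1n\sum_i(f(x_i)-y_i)\Psi_i,\qquad \dot L\le-\|\dot B\|^2. \tag{2}
$$

Here $\Psi_i$ is a generalized gradient of $g_B(z_\theta(x_i))$, and $\theta(0)$ is arbitrary.

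The main example is gradient flow on all hidden layers, with the rows of each $A_j$ kept orthonormal by projecting its gradient onto the tangent space. The loss is semialgebraic and locally Lipschitz, so the chain rule holds for its Clarke subgradients [19]. Every solution therefore satisfies (2), for any nonnegative learning rate on the narrow layers. Unconstrained gradient flow is also covered for as long as it remains in $\Theta$.

By (2) and the Cauchy–Schwarz inequality,

$$
\|\Delta(t')-\Delta(t)\|^2\le(t'-t)\,(L(t)-L(t')),\qquad t\le t'. \tag{3}
$$

### C. The Narrow Layer Assumption

**Assumption 1.** $\Theta$ is a compact set of tuples of matrices of full row rank. For $\epsilon\le1$ it has an $\epsilon$-net of size at most $C\epsilon^{-p}$.

One can always take $p$ to be the number of narrow weights. For one layer with orthonormal rows, one can take $p=kd-k(k+1)/2$.

### D. The Generic Data Assumption

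Fix a size $\varsigma\in(0,1]$ and a smoothness $\nu\ge1$. Let $\chi$ be smooth, equal to $1$ on $[0,1]^d$, and supported in $[-1,2]^d$. With $\omega_{j,q}$ independent and uniform in the unit ball of $\mathbb R^d$, define

$$
\Gamma(u)=u+\varsigma\sum_{j\ge1}j^{-2}2^{-\nu j}\sum_{q\in\mathbb Z^d}\omega_{j,q}\,\chi(2^ju-q). \tag{4}
$$

Every realization satisfies $\|\Gamma-\mathrm{id}\|_{C^1}\le C\varsigma$, with $C$ depending only on $d$ and $\chi$. The map $\Gamma$ can be read as a model of generic data, or as a fixed preprocessing of given data. It is independent of $B(0)$ and $w$. We write

$$
Z_\theta=z_\theta\circ\Gamma,\qquad s(r)=r^\nu/\log^2(3/r).
$$

**Proposition 1.** *On $\Theta\times\{|u|\le1\}$, the map $(\theta,u)\mapsto Z_\theta(u)$ is bounded by a deterministic constant $D$ and has a deterministic Lipschitz constant. For each $u$ and $r\in(0,1]$, there is a coefficient $\omega_{j,q}$ with two properties:*

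*(a) it affects $\Gamma$ only within distance $r/2$ of $u$;*

*(b) conditionally on all other coefficients, $Z_\theta(u)$ has density at most $Cs(r)^{-k}$, for each $\theta\in\Theta$.*

**Assumption 2.** $\mu$ is a probability measure with support $S$ in the unit ball. For some real $m\ge1$, every ball of radius $r\le1$ centered in $S$ has measure between $cr^m$ and $Cr^m$. The target $f^*:\mathbb R^d\to[-1,1]$ is Lipschitz. Given $\Gamma$, the samples are i.i.d. and independent of $(B(0),w)$, with

$$
u_i\sim\mu,\qquad x_i=\Gamma(u_i),\qquad y_i=f^*(x_i)+\xi_i,\qquad |\xi_i|\le1,\qquad \mathbb E[\xi_i\mid u_i]=0 .
$$

This includes compact $m$-dimensional manifolds with densities bounded above and below.

## IV. Main Result

### A. Theorems of Convergence

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $k>m$. Let $\beta=\min(2,m)$, fix $\lambda>(\nu k+\beta)/(k-m)$, and put*

$$
\rho=\Big(\frac{\log n}{n}\Big)^{\beta/(\beta+\lambda m)},\qquad T=\rho^{-\lambda(m+1)/\beta}.
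$$

*For every $\delta>0$ there are $C$ and $n_0$ such that the following holds for $n\ge n_0$ and $h\ge n^8$. With probability at least $1-\delta$, the network $f_T$ at time $T$ on every training path satisfies*

$$
\int\big(f_T(\Gamma u)-f^*(\Gamma u)\big)^2\,d\mu(u)\le C\rho .
$$

The exponent depends neither on $d$ nor on the depth. For $m\ge2$ and $\nu=1$, it can be taken arbitrarily close to

$$
\frac{2}{2+m\,\frac{k+2}{k-m}} .
$$

As $k$ grows (with $d\ge k$), this tends to the minimax exponent $2/(2+m)$ [18].

The next theorem shows that the condition $k>m$ cannot be relaxed.

**Theorem 3.** *For integers $1\le m<d$, there are $\mu$ and $f^*$ as in Assumption 2, and $c>0$, with the following property. For all $\varsigma\le c$, every realization of $\Gamma$, every matrix $A$ with at most $m$ rows, and every Borel function $G$,*

$$
\int\big(G(A\Gamma u)-f^*(\Gamma u)\big)^2\,d\mu(u)\ge c .
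$$

For two hidden layers and integer $m<d$, the smallest first-layer width that works for all such data is therefore exactly $m+1$.

The last theorem concerns the training loss and assumes no structure in the labels.

**Theorem 4.** *Suppose Assumption 1 holds. Let $u_1,\dots,u_n$ lie in the unit ball at mutual distances greater than $r\in(0,1]$, and let $x_i=\Gamma(u_i)$. Fix $\delta>0$ and an integer $N>p/k$. There are constants $C_1,C_2$ such that, for $\gamma\in(0,1]$ and*

$$
T=C_1\frac{n}{\gamma^{2}}\Big(\frac{n^2}{s(r)^k}\Big)^{N/(kN-p)},\qquad h\ge C_2T^4\gamma^{-6},
$$

*the following holds with probability at least $1-\delta$. For all labels in $[-1,1]$ and every training path,*

$$
L(t)\le\frac{N-1}{n}+\gamma\qquad\text{for all }t\ge T .
$$

The smallest admissible $N$ gives the bound $\lfloor p/k\rfloor/n+\gamma$. Any $N\ge2p/k$ gives $T=O(n^{1+4/k}s(r)^{-2}\gamma^{-2})$.

### B. Steps of Proof

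The proof uses five lemmas, which are proved in Appendix A. The first controls all narrow weights at once.

Let $\mu$ be any probability measure with support $S$ in the unit ball. Let $\mathcal N(\epsilon)$ be the size of a smallest $\epsilon$-net of $S$. Let $Q(r)$ be the supremum of the measures of closed $r$-balls centered in $S$. The inputs that $\theta$ confuses with a distant input form the set

$$
\mathrm{Bad}_\theta(r,\epsilon)=\{u\in S:\ \exists v\in S,\ |u-v|>r,\ |Z_\theta(u)-Z_\theta(v)|<\epsilon\}.
$$

**Lemma 5.** *For $0<2\epsilon\le r\le1$, $\eta>0$ and any integer $N\ge1$,*

$$
\mathbb P\Big(\sup_{\theta\in\Theta}\mu(\mathrm{Bad}_\theta(r,\epsilon))>2(N-1)Q(r)+\eta\Big)
\le C\epsilon^{-p}\Big(\frac{C\,\mathcal N(\epsilon)\,\epsilon^k}{\eta\,s(r)^k}\Big)^N .
$$

For $m$-dimensional data, $\mathcal N(\epsilon)\epsilon^k$ is of order $\epsilon^{k-m}$. When $k>m$, a large $N$ absorbs the factor $\epsilon^{-p}$.

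The next lemma describes the wide layer uniformly in its input. We write $\|F\|_*$ for the norm of the Sobolev space $H^{(k+1)/2}(\mathbb R^k)$.

**Lemma 6.** *With probability at least $1-\delta$, the following hold on the ball $|z|\le D$.*

*(a) The function $g_0$ is bounded by $C$ and is $C$-Lipschitz. Also $\|\Phi(z)-\Phi(z')\|^2\le C(|z-z'|+h^{-1/2})$.*

*(b) If $R\ge1$ and $\|\Delta\|\le R$, then every generalized gradient $\Psi$ of $g_B(z)$ satisfies*

$$
R\,\|\Psi-\Phi(z)\|+|g_B(z)-\hat g_\Delta(z)|\le CR^{4/3}h^{-1/6}.
$$

*(c) For every $F\in C_c^\infty(\mathbb R^k)$ and all points $z_1,\dots,z_n$, there is $\Delta^*$ with*

$$
\|\Delta^*\|\le C\|F\|_*,\qquad \max_i|\langle\Delta^*,\Phi(z_i)\rangle-F(z_i)|\le C\|F\|_*h^{-1/4}.
$$

We will apply (c) to sums of bumps. Fix a smooth $\phi\ge0$, supported in $[-1,1]^k$, whose integer translates sum to $1$. Consider a finite sum $F=\sum_\iota a_\iota\phi_\iota$. Suppose the smooth functions $\phi_\iota$ are supported in cubes of side $2\epsilon\le2$ with bounded overlap, and have $j$-th derivatives $O(\epsilon^{-j})$ for $j\le k+1$. Then

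$$
\|F\|_*^2\le\|F\|_{L^2}\|F\|_{H^{k+1}}\le C\epsilon^{-1}\sum_\iota a_\iota^2. \tag{5}
$$

On the event of Lemma 6, and with labels bounded by $2$, we have $L(0)\le L_0$ for a constant $L_0\ge1$. The third lemma shows that it is enough for each $\theta$ to have its own good wide layer. No relation between these choices is needed.

**Lemma 7.** *Work on the event of Lemma 6, with labels bounded by $2$. Let $b\ge0$, $\gamma\in(0,1]$ and $M,\alpha>0$. Suppose that for every $\theta\in\Theta$ and $E\in[\gamma,L_0]$ there is $\Delta^*$ with*

$$
\|\Delta^*\|^2\le ME^{-\alpha},\qquad \hat L(\theta,\Delta^*)\le b+E/4. \tag{6}
$$

*Put $C_\alpha=4(1+\alpha^{-1/2})^2$. Let $T\ge\max(1,C_\alpha M\gamma^{-1-\alpha})$ and $h\ge CT^4\gamma^{-6}$. Then every training path has a time $t_1\le T$ with*

$$
L(t_1)\le b+\gamma,\qquad \|\Delta(t_1)\|^2\le M\gamma^{-\alpha}/\alpha .
$$

The last two lemmas are in the setting of Theorem 2. Put $\epsilon_j=2^{-j}$, $r_j=\epsilon_j^{1/\lambda}$ and $\epsilon_*=\rho^{\lambda/\beta}$. Since $\lambda>1$ and $m\ge1$,

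$$
\frac{\epsilon_*^{-m}}{\rho}=\frac n{\log n},\qquad
\frac1\rho\le T=\epsilon_*^{-m-1}\le n^2,\qquad
T^4\rho^{-6}\le\Big(\frac n{\log n}\Big)^8. \tag{7}
$$

Let $e_{\theta,\Delta}=\hat g_\Delta\circ Z_\theta-f^*\circ\Gamma$. We write $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ for the normalized empirical norm and inner product.

**Lemma 8.** *For large $n$, the following holds with probability at least $1-\delta$. For every $\theta\in\Theta$ and every $j\ge0$ with $\epsilon_j\ge\epsilon_*$, there is $\Delta^*$ with*

$$
\|e_{\theta,\Delta^*}\|_n^2\le Cr_j^\beta,\qquad \|\Delta^*\|^2\le Cr_j^\beta\epsilon_j^{-m-1}.
$$

**Lemma 9.** *For large $n$, the following holds with probability at least $1-\delta$. For all $\theta\in\Theta$ and all $\Delta$, with $e=e_{\theta,\Delta}$ and $W^2=\|e\|_n^2+(1+\|\Delta\|^2)/T$,*

$$
\|e\|_{L^2(\mu)}\le CW,\qquad |\langle\xi,e\rangle_n|\le C\sqrt\rho\,W .
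$$

### C. Finalizing the Proof

*Proof of Theorem 2.* Work on the events of Lemmas 6, 8 and 9, each taken with $\delta/3$. Let $b=\frac12\|\xi\|_n^2$, so that $\hat L-b=\frac12\|e\|_n^2-\langle\xi,e\rangle_n$. Lemma 9 gives $|\langle\xi,e\rangle_n|\le W^2/4+C\rho$. Since $1/T\le\rho$,

$$
\frac14\|e\|_n^2-\frac{\|\Delta\|^2}{4T}-C\rho\ \le\ \hat L-b\ \le\ \|e\|_n^2+\frac{\|\Delta\|^2}{T}+C\rho. \tag{8}
$$

In particular, the vector $\Delta^*$ of Lemma 8 at scale $j$ satisfies $\hat L-b\le C'r_j^\beta$ for a constant $C'$.

Set $\gamma=K\rho$ for a large constant $K$, and set $\alpha=\lambda(m+1)/\beta-1>0$. Given $E\in[\gamma,L_0]$, choose the smallest $j\ge0$ with $C'r_j^\beta\le E/4$. Then $r_j^\beta\ge cE$, which implies $\epsilon_j\ge\epsilon_*$ when $K$ is large. Lemma 8 now gives (6), with a constant $M$ that does not depend on $K$.

We have $T=\rho^{-1-\alpha}$, so the time condition of Lemma 7 holds for large $K$. The width condition holds by (7). We obtain $t_1\le T$ with

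$$
L(t_1)\le b+C\rho,\qquad \|\Delta(t_1)\|^2\le CT\rho .
$$

Now let $\Delta=\Delta(T)$ and $e=e_{\theta(T),\Delta}$. By (3), $\|\Delta\|^2\le L_0T$. By Lemma 6(b) and (7), the network differs from its linearization by at most $C\rho$ uniformly. Hence $|L(T)-\hat L|\le C\rho$. Combining (3) with the lower bound in (8) gives

$$
\|\Delta-\Delta(t_1)\|^2\le CT\rho-\frac T4\|e\|_n^2+\frac14\|\Delta\|^2 .
$$

Since $\|\Delta\|^2\le2\|\Delta(t_1)\|^2+2\|\Delta-\Delta(t_1)\|^2$, it follows that $\|\Delta\|^2+T\|e\|_n^2\le CT\rho$. Thus $W^2\le C\rho$. Lemma 9 and the uniform linearization bound finish the proof. ∎

*Proof of Theorem 4.* Apply Lemma 5 to the uniform measure on the points $u_i$, for which $Q(r)=1/n$ and $\mathcal N\le n$. Take $\eta=1/(2n)$ and

$$
\epsilon=c\,\big(s(r)^k/n^2\big)^{N/(kN-p)} .
$$

For small $c$, with probability at least $1-\delta/2$, every $\theta$ has at most $2(N-1)$ bad samples. The feature $z_i=Z_\theta(u_i)$ of each remaining sample is at distance at least $\epsilon$ from all other features. Work also on the event of Lemma 6, taken with $\delta/2$.

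Fix $\theta$ and $E\in[\gamma,L_0]$. Put $\bar y_i=0$ for bad samples and $\bar y_i=y_i$ for the others. Let $\epsilon'=c'\epsilon E$, with $c'$ small enough that $2\sqrt k\,\epsilon'<\epsilon$.

For each bump $\phi(z/\epsilon'-q)$ that is positive at some feature, choose one such feature $z_i$ and give the bump the coefficient $\bar y_i-g_0(z_i)$. Let $F$ be the sum of these terms. Then $g_0+F$ fits the good samples exactly and is $O(\epsilon')$ at the bad ones. Its loss is therefore at most $(N-1)/n+C\epsilon'$. By (5), $\|F\|_*^2\le Cn/\epsilon'$.

For small $c'$ and large $C_1,C_2$, Lemma 6(c) gives (6) with $b=(N-1)/n$, $\alpha=1$ and $M=Cn/\epsilon$. The result follows from Lemma 7, since $L$ is non-increasing. ∎

## V. Role of the Assumptions

**The deformation.** Theorem 2 covers every training path, including those with constant $\theta$. In this generality it is false without $\Gamma$. If $d\ge m+k$, the rows of a first layer can be orthogonal to a flat $m$-dimensional disc, and all features then coincide.

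**The constant in Theorem 4.** Take one narrow neuron with a unit weight vector, so that $\lfloor p/k\rfloor=d-1$. Choose $d-1$ disjoint pairs of samples, and label each pair $+1$ and $-1$. Some unit vector is orthogonal to all $d-1$ differences. The path that stays at this vector has $L\ge(d-1)/n$ forever. Thus the constant is sharp over all training paths. This does not show that it is sharp for random initialization.

**The activation.** The narrow layers enter the proofs only through the nets of $\Theta$, boundedness, Lipschitz continuity, and the small-ball bound implied by Proposition 1(b). These properties also hold for the ReLU layer $(\sigma(Ax),\sigma(-Ax))$, from which $Ax$ is recovered linearly. So $k$ tied pairs of ReLU neurons can replace a single layer of $k$ leaky neurons.

## VI. Conclusion

For generic data and well-conditioned leaky ReLU layers, one wide layer makes gradient flow consistent as soon as the narrow layers are wider than the intrinsic dimension. This holds however far those layers move, and no smaller width works in general. Several questions remain open.

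- Does unconstrained gradient flow from random initialization keep the narrow weights well conditioned?
- Does random initialization remove the term $p/(kn)$ in polynomial time?
- Do the results hold for discrete steps of polynomially small size?
- When does training the narrow layers improve on freezing them? Our bounds cover both cases and do not distinguish them.

## Appendix A. Omitted Proofs

### Proof of Proposition 1

The first claim follows from the compactness of $\Theta$ and the $C^1$ bound on $\Gamma$.

Take the least $j$ with $3\sqrt d\,2^{-j}\le r/2$, and let $q=\lfloor2^ju\rfloor$. The corresponding bump equals $1$ at $u$, and its support has diameter at most $r/2$. This proves (a).

Given the other coefficients, $\Gamma(u)$ is uniform on a ball of some radius $t\ge c\,s(r)$. Consider the property that a random vector in $\mathbb R^{k'}$ lies in a ball of radius $Ct$ and has density at most $Ct^{-k'}$. Up to a change of $C$, it is preserved by orthogonal projections and by bi-Lipschitz bijections. By the singular value decomposition, $z_\theta$ is a composition of such maps, with constants uniform over $\Theta$. This proves (b). ∎

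### Proof of Theorem 3

We may assume that $A$ has exactly $m$ orthonormal rows, because any matrix with at most $m$ rows factors through such a matrix. Let $a=\binom dm^{-1/2}$.

For each coordinate $m$-plane, place in the unit ball two discs parallel to it, of a small radius $t$. Let their centers $o_\pm$ differ by $at/8$ in a normal direction, and keep all discs disjoint. Let $\mu$ be uniform on their union. Let $f^*$ equal $\pm1$ on a neighborhood of each disc centered at a point $o_\pm$. For small $\varsigma$, we have $f^*\circ\Gamma=\pm1$ on the discs and $\mathrm{Lip}(\Gamma-\mathrm{id})\le a/2$.

By the Cauchy–Binet formula, the restriction of $A$ to some coordinate plane has determinant at least $a$ in absolute value. Its singular values are at most $1$, so each is at least $a$.

On the corresponding pair of discs, let $F_\pm(v)=A\Gamma(o_\pm+v)$. These maps are $2$-Lipschitz. By the contraction principle, the image of $F_\pm$ contains the ball of radius $at/2$ about $F_\pm(0)$. Since $|F_+(0)-F_-(0)|\le at/4$, both images contain a common ball $U$ of radius $at/4$.

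The Lipschitz bound implies that both image measures dominate a constant multiple of Lebesgue measure on $U$. The error is therefore at least

$$
c\int_U\big[(G-1)^2+(G+1)^2\big]\ge2c\,\mathrm{vol}(U).\qquad∎
$$

### Proof of Lemma 5

Fix $\epsilon$-nets of $\Theta$ and of $S$. Draw $u_1,\dots,u_N$ from $\mu$, independently of each other and of $\Gamma$. Let $\mathcal E$ be the event that there are net points $\theta'$ and $v'_1,\dots,v'_N$ such that, for every $i$:

1. $u_i$ is farther than $r/2$ from $u_1,\dots,u_{i-1}$ and from $v_1',\dots,v_i'$;
2. $|Z_{\theta'}(u_i)-Z_{\theta'}(v_i')|\le C\epsilon$.

*Lower bound.* Suppose $\Gamma$ is such that some $\theta$ has $\mu(\mathrm{Bad}_\theta(r,\epsilon))>2(N-1)Q(r)+\eta$. Assign to each bad point the first witness $v$ in a fixed dense sequence in $S$. Such a witness exists because the defining inequalities are strict.

Reveal the points $u_i$ in order. Suppose the earlier ones are bad, with witnesses $v_1,\dots,v_{i-1}$. The closed $r$-balls about those points and their witnesses have total measure at most $2(N-1)Q(r)$. With conditional probability at least $\eta$, the point $u_i$ is bad and lies outside these balls.

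If this happens for every $i$, rounding $\theta$ and the witnesses to the nets shows that $\mathcal E$ occurs. Hence $\mathbb P(\mathcal E\mid\Gamma)\ge\eta^N$ for such $\Gamma$.

*Upper bound.* Fix the points $u_i$, and fix net points that satisfy condition 1. Consider the coefficient that Proposition 1 assigns to $u_i$. It affects neither $Z_{\theta'}(v_i')$ nor condition 2 for any earlier index. Given all other coefficients, condition 2 for index $i$ has probability at most $C(\epsilon/s(r))^k$.

By induction on $i$, all $N$ conditions hold with probability at most $(C\epsilon^k/s(r)^k)^N$. There are at most $C\epsilon^{-p}\mathcal N(\epsilon)^N$ choices of net points. A union bound on $\mathbb P(\mathcal E)$, divided by $\eta^N$, gives the claim. ∎

### Proof of Lemma 6

We use the following maximal inequality [20, Theorem 2.14.1]. For a VC class of functions with a square-integrable envelope, the expected supremum of the difference between the empirical mean of $h$ samples and the true mean is $O(h^{-1/2})$.

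By Markov's inequality, two facts hold with probability $1-\delta$. First, the empirical law of the rows $B_l(0)$ is within $Ch^{-1/2}$ of the Gaussian law on every Boolean combination of two affine half-spaces. Second,

$$
V(z)=h^{-1/2}\sum_l w_lB_l(0)\,1\{B_l(0)\cdot\tilde z>0\}
$$

is bounded by $C$ uniformly in $z$.

(a) We have $g_0(z)=V(z)\cdot\tilde z$, and almost everywhere $\nabla g_0$ consists of the first $k$ coordinates of $V$. This gives the bounds on $g_0$. A Gaussian hyperplane separates $\tilde z$ from $\tilde z'$ with probability at most $C|z-z'|$, which gives the bound on $\Phi$.

(b) The $l$-th blocks of $\Psi$ and $\Phi(z)$ can differ only if $|B_l(0)\cdot\tilde z|\le|\Delta_l||\tilde z|$. For any $t>0$, the fraction of such $l$ is at most

$$
Ct+Ch^{-1/2}+R^2/(ht^2).
$$

Taking $t=(R^2/h)^{1/3}$ gives $\|\Psi-\Phi(z)\|\le C(R^2/h)^{1/6}$. Integrating along the segment from $B(0)$ to $B$ gives the bound on $g_B-\hat g_\Delta$.

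(c) For $a\in\mathbb R^n$, let $\hat a(\zeta)=\sum_ia_i\exp(-\mathrm i\,\zeta\cdot z_i)$. For a standard Gaussian vector $\mathsf g\in\mathbb R^{k+1}$, put

$$
I(a)=\mathbb E\Big(\sum_ia_i1\{\mathsf g\cdot\tilde z_i>0\}\Big)^2.
$$

The half-space $\{\mathsf g\cdot\tilde z>0\}$ has the form $\{\vartheta\cdot z>t\}$. Here $\vartheta$ is uniform on the sphere, and $t$ is independent of $\vartheta$ with a continuous positive density. Define

$$
G_\vartheta(t)=1\{t\ge-D-1\}\sum_ia_i1\{\vartheta\cdot z_i>t\}.
$$

This function is supported in $[-D-1,D]$, so $I(a)\ge c\int\|G_\vartheta\|_{L^2}^2\,d\vartheta$.

It equals $\sum_ia_i$ on an interval of length one, so $|\sum_ia_i|\le\|G_\vartheta\|_{L^2}$. Taking the Fourier transform of its derivative gives

$$
|\hat a(\varrho\vartheta)|\le|\varrho|\,|\hat G_\vartheta(\varrho)|+\|G_\vartheta\|_{L^2}.
$$

Polar coordinates and Plancherel's theorem now yield

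$$
\int_{\mathbb R^k}\frac{|\hat a(\zeta)|^2\,d\zeta}{(1+|\zeta|^2)^{(k+1)/2}}
\le C\iint\frac{|\hat a(\varrho\vartheta)|^2}{1+\varrho^2}\,d\varrho\,d\vartheta\le CI(a).
$$

Looking only at the bias coordinates of $\Phi$, we have $I(a)\le\|\sum_ia_i\Phi(z_i)\|^2+Ch^{-1/2}\|a\|_1^2$. By Fourier inversion and the Cauchy–Schwarz inequality,

$$
\sum_ia_iF(z_i)\le C\|F\|_*\Big(\Big\|\sum_ia_i\Phi(z_i)\Big\|+h^{-1/4}\|a\|_1\Big).
$$

The right side is the support function of the compact convex set

$$
\big\{(\langle\Delta^*,\Phi(z_i)\rangle)_i+v:\ \|\Delta^*\|\le C\|F\|_*,\ \|v\|_\infty\le C\|F\|_*h^{-1/4}\big\}.
$$

This set therefore contains $(F(z_i))_i$. ∎

### Proof of Lemma 7

Write $E=L(t)-b$, $G=-\dot B$ and $R=\sqrt{ME^{-\alpha}}$. If $E\le\gamma$ at time zero, take $t_1=0$. Otherwise, consider a time $t\le T$ with $E>\gamma$, and take $\Delta^*$ from (6) for the current values of $\theta$ and $E$.

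By (3) and the choice of $T$, both $\Delta$ and $\Delta^*$ have norm at most $\sqrt{L_0T}$. With $z_i=z_\theta(x_i)$, Lemma 6(b) gives

$$
\langle\Psi_i,\Delta-\Delta^*\rangle=f(x_i)-\hat g_{\Delta^*}(z_i)+O(T^{2/3}h^{-1/6}).
$$

By the convexity of the square and the width condition,

$$
\langle G,\Delta-\Delta^*\rangle\ge L-\hat L(\theta,\Delta^*)-\gamma/4\ge E/2 .
$$

We can now eliminate $\Delta^*$:

$$
\langle G,\Delta\rangle+R\|G\|\ge E/2. \tag{9}
$$

Using (9), the inequality $2R\|G\|\le E+R^2\|G\|^2/E$, and (2), we obtain

$$
\frac d{dt}\|\Delta\|^2\le2R\|G\|-E\le\frac{R^2\|G\|^2}{E}\le-ME^{-1-\alpha}\dot E .
$$

Integration gives $\|\Delta\|^2\le ME^{-\alpha}/\alpha=R^2/\alpha$. Substituting this into (9) gives

$$
-\dot E\ge\|G\|^2\ge\frac{E^{2+\alpha}}{C_\alpha M}.
$$

Hence $E$ reaches $\gamma$ by time $C_\alpha M\gamma^{-1-\alpha}\le T$. Let $t_1$ be the first such time. The bound on $\|\Delta(t_1)\|$ follows by continuity. ∎

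### Proof of Lemma 8

*Step 1: few bad points at every scale.* Let $K_0$ be $7\sqrt k$ plus the Lipschitz constant in Proposition 1. Define

$$
\mathcal B_j=\mathrm{Bad}_\theta(2r_j,7\sqrt k\,\epsilon_j),\qquad \mathcal B_j^+=\mathrm{Bad}_\theta(r_j,K_0\epsilon_j).
$$

Since $\epsilon_j\le r_j$, the set $\mathcal B_j^+$ contains every point of $S$ within distance $\epsilon_j$ of a point of $\mathcal B_j$.

For large $j$, apply Lemma 5 to $\mathcal B_j^+$ with $\eta=r_j^\beta$. Assumption 2 gives $\mathcal N(\epsilon)\le C\epsilon^{-m}$ and $Q(r)\le Cr^\beta$. Because $\lambda(k-m)>\nu k+\beta$, the quantity raised to the power $N$ is at most $\epsilon_j^{\kappa}$ for some fixed $\kappa>0$.

Choose $N>p/\kappa$. The failure probabilities are then summable, and their sum over $j\ge j_0$ is at most $\delta/3$ for some constant $j_0$. Enlarging $C$ to cover $j<j_0$, we get

$$
\mu(\mathcal B_j^+)\le Cr_j^\beta\qquad\text{for all }\theta\in\Theta,\ j\ge0. \tag{10}
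$$

Partition $S$ into the Voronoi cells of a maximal $\epsilon_*/2$-separated set. These cells have diameter at most $\epsilon_*$ and measure at least $c\epsilon_*^m$. By (7) and Chernoff's bound, with probability tending to one, every cell has empirical measure at most twice its $\mu$-measure.

If $\epsilon_j\ge\epsilon_*$, each cell that meets $\mathcal B_j$ lies in $\mathcal B_j^+$. The empirical measure of $\mathcal B_j$ is then also at most $Cr_j^\beta$. From now on we work on these events and on that of Lemma 6, taken with $\delta/3$.

*Step 2: an approximation at each scale.* Fix $\theta$, and put $\varphi=f^*\circ\Gamma-g_0\circ Z_\theta$. This function is bounded by $C$ and is $C$-Lipschitz.

Let $\phi_{j,q}(z)=\phi(z/\epsilon_j-q)$. Whenever this bump is positive somewhere on $Z_\theta(S)$, choose $v_{j,q}\in S$ with $\phi_{j,q}(Z_\theta(v_{j,q}))>0$. Summing over these $q$, set

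$$
P_j=\sum_q\varphi(v_{j,q})\,\phi_{j,q}.
$$

The value $P_j(Z_\theta(u))$ is an average of values of $\varphi$ at points whose features lie within $2\sqrt k\,\epsilon_j$ of $Z_\theta(u)$. So it differs from $\varphi(u)$ by at most $Cr_j$ outside $\mathcal B_j$, and by at most $C$ everywhere on $S$. For $\epsilon_j\ge\epsilon_*$ this gives

$$
\|P_j\circ Z_\theta-\varphi\|_n^2\le Cr_j^\beta. \tag{11}
$$

*Step 3: an extension of small norm.* For $j\ge1$, define

$$
U_j=\sum_{(q,q')}\big(\varphi(v_{j,q})-\varphi(v_{j-1,q'})\big)\,\phi_{j,q}\,\phi_{j-1,q'} .
$$

The sum runs over the pairs whose product of bumps is positive somewhere on $Z_\theta(S)$. On that set, $U_j=P_j-P_{j-1}$. There are at most $C\epsilon_j^{-m}$ such pairs, because $Z_\theta$ is Lipschitz. In each pair, the two chosen points have features within $6\sqrt k\,\epsilon_j$ of each other.

If $v_{j,q}\notin\mathcal B_j$, the coefficient of the pair is at most $Cr_j$ in absolute value. If $v_{j,q}\in\mathcal B_j$, then the $\epsilon_j$-ball about $v_{j,q}$ in $S$ lies in $\mathcal B_j^+$.

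These balls have measure at least $c\epsilon_j^m$. They also have bounded overlap, since a point $u$ in the ball indexed by $q$ satisfies $|Z_\theta(u)-\epsilon_jq|\le C\epsilon_j$. By (10), at most $Cr_j^\beta\epsilon_j^{-m}$ pairs are of the second kind.

The squared coefficients therefore sum to at most $Cr_j^\beta\epsilon_j^{-m}$, and (5) gives

$$
\|U_j\|_*^2\le Cr_j^\beta\epsilon_j^{-m-1}.
$$

These bounds grow geometrically in $j$, so $F_j=P_0+U_1+\dots+U_j$ satisfies the same bound with a larger constant. Moreover, $F_j=P_j$ on $Z_\theta(S)$.

Apply Lemma 6(c) to $F_j$ at the training features. The additional squared error is at most $Cr_j^\beta Th^{-1/2}\le Cr_j^\beta$. Together with (11), this proves the lemma. ∎

### Proof of Lemma 9

We use two inequalities that hold in Euclidean spaces of any dimension. Let the pairs $(Y_i,\xi_i)$ be i.i.d., with $\|Y_i\|^2\le\Lambda$ for some $\Lambda\ge1$, and with $\mathbb EY_iY_i^\top\preceq I$.

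- If $n\ge C\Lambda$, then $\frac1n\sum_iY_iY_i^\top\succeq\mathbb EY_1Y_1^\top-\frac12I$, except with probability $8\Lambda\exp(-cn/\Lambda)$. This follows from the matrix Bernstein inequality with intrinsic dimension [21, Theorem 7.7.1].
- If $|\xi_i|\le1$ and $\mathbb E[\xi_i\mid Y_i]=0$, then $\|\frac1n\sum_i\xi_iY_i\|\le t$, except with probability $2\exp(-nt^2/(2\Lambda))$ [22, Theorem 3.5].

Condition on $\Gamma$ and on an initialization in the event of Lemma 6, taken with $\delta/2$. Put

$$
\Upsilon_\theta(u)=\big(\Phi(Z_\theta(u)),\ g_0(Z_\theta(u))-f^*(\Gamma u)\big),
$$

so that $e_{\theta,\Delta}=\langle(\Delta,1),\Upsilon_\theta\rangle$. By Lemma 6(a),

$$
\|\Upsilon_\theta(u)-\Upsilon_{\theta'}(u')\|^2\le C\big(|u-u'|+\|\theta-\theta'\|+h^{-1/2}\big). \tag{12}
$$

Fix $\theta$, and let $\Sigma=\int\Upsilon_\theta\Upsilon_\theta^\top\,d\mu+I/T$. Take $u\in S$ and any vector $v$. Averaging over the $\epsilon_*$-ball about $u$ and using (12) gives

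$$
\langle v,\Upsilon_\theta(u)\rangle^2\le C\epsilon_*^{-m}\int\langle v,\Upsilon_\theta\rangle^2d\mu+C\epsilon_*\|v\|^2\le C\epsilon_*^{-m}\langle v,\Sigma v\rangle .
$$

Thus $Y_i=\Sigma^{-1/2}\Upsilon_\theta(u_i)$ satisfies the hypotheses above, with $\Lambda=C\epsilon_*^{-m}=C\rho n/\log n$.

Take $t$ to be a large constant times $\sqrt\rho$. With probability tending to one, both inequalities hold at every point of an $n^{-3}$-net of $\Theta$. At these points, for $v=(\Delta,1)$, they give

$$
\|e\|_{L^2(\mu)}^2\le\langle v,\Sigma v\rangle\le2W^2,\qquad
|\langle\xi,e\rangle_n|\le C\sqrt\rho\,\langle v,\Sigma v\rangle^{1/2}.
$$

By (12) and (7), moving $\theta$ to the nearest net point changes $e$ uniformly by at most

$$
Cn^{-3/2}\|v\|\le C\sqrt{\rho/T}\,\|v\|\le C\sqrt\rho\,W .
$$

Both bounds therefore extend to all of $\Theta$. ∎
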